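# How far into the tails is a least squares series estimator consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper finds the largest growing interval on which polynomial least squares regression is consistent, in the $L^2$-norm and the sup-norm, for normal and Student regressors. The threshold is an explicit exponent, which depends on how the number of terms is chosen. A number drawn at random, independently of the data, allows a larger interval than every deterministic choice, and an oracle does no better. In the $L^2$-norm, an average of nested fits goes further than the oracle. For a Cauchy regressor it attains the best exponent possible for any estimator. Exact orders of the maximal risks are also derived.

**Keywords:** Nonparametric regression, least squares, Legendre polynomials, unbounded regressors, trimming, model selection, model averaging, convergence rates.

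## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair of real variables with regression function $g$, and let $X_i$ have a positive density $f$ on $\mathbb R$. Such a density is not bounded away from zero. Delecroix and Protopopescu [10] therefore fit an orthonormal series only on a window $K_n=[-k_n,k_n]$ which grows with $n$. For the Legendre basis, their estimator is

$$\widehat g_q=\arg\min_{v\in\mathcal P_q}\sum_{i:\,X_i\in K_n}[Y_i-v(X_i)]^2,\tag{1}$$

where $\mathcal P_q$ is the space of polynomials of degree less than $q$. They judge it by two criteria which do not involve $f$:

- the $L^2$ error $\|\widehat g_q-g\|_2=\big(\int_{K_n}(\widehat g_q-g)^2dx\big)^{1/2}$;
- the uniform error $\|\widehat g_q-g\|_\infty=\sup_{K_n}|\widehat g_q-g|$.

They prove almost sure consistency for slowly growing windows, and work out their conditions for normal and Cauchy regressors. We ask how fast the window may grow when $q$ is chosen as well as possible.

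Later work gives upper bounds. Cohen, Davenport and Leviatan [7], Belloni, Chernozhukov, Chetverikov and Kato [3], and Comte and Genon-Catalot [8] bound the error in $L^2(f)$ under weak conditions on $q$. Passing to the unweighted squared error then costs a factor $1/\inf_{K_n}f$. Chen and Christensen [5] obtain uniform rates in terms of the norm of the least squares projection, which they bound for splines and wavelets. Hansen [12] treats kernel estimators on expanding sets.

The closest negative results concern other settings. Amortila, Cao and Krishnamurthy [2] show, with a class of two functions, that least squares can multiply the approximation error by a density ratio. Li, Saff and Sha [13] prove a "principle of contamination": for a fixed weight, the error of best polynomial approximation cannot stay confined to one part of the interval. Maran and Szepesvári [14] study the amplification of uniform errors, and reduce it by averaging projections. To our knowledge, the largest admissible window has not been studied.

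Two effects determine it. The approximation error made at the centre of the window reappears in the tails, magnified by $f^{-1/2}$, so $q$ must be large. The fit explodes beyond the last observation, so $q$ must not be too large. The first effect is carried by only two orthogonal polynomials, those of degrees $q-1$ and $q$. By Bessel's inequality it cannot be maximal for many values of $q$ at once, and this is why a random choice helps.

Section 2 gives the thresholds, and Section 3 evaluates them for the two examples of [10]. Section 4 treats an averaged estimator, and Section 5 gives convergence rates. Section 6 concludes. All proofs are in the Appendix.

## 2 General consistency results

Fix an integer $m\ge1$. Let $W^m$ be the space of functions on $\mathbb R$ such that $g^{(m-1)}$ is locally absolutely continuous and $|g|_m^2=\int_{\mathbb R}(g^{(m)})^2<\infty$. Let $\mathcal G=\{g:|g|_m\le1\}$. We usually drop the index $n$, and put

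$$\alpha=f(k),\qquad\Lambda=\frac1{k\alpha},\qquad s_2=2m,\qquad s_\infty=2m-1.$$

The index $p$ always belongs to $\{2,\infty\}$. If $q$ exceeds the number of observations in $K$, then (1) does not define an estimator, and its error is counted as infinite. The assumptions are:

**H1** Either $f(x)=c_\nu(1+x^2)^{-(\nu+1)/2}$ with $0<\nu<\infty$ (the Student case), or $f$ is the standard normal density and we set $\nu=\infty$.

**H2** The errors $U_i=Y_i-g(X_i)$ are $N(0,1)$ and independent of the $X_i$.

**H3** $k_n\to\infty$ and $\Lambda=n^{\lambda+o(1)}$ for some $\lambda\in(0,1)$.

Under **H3**, the expected number of observations outside the window is $n^{1-\lambda+o(1)}$. Thus $\lambda$ measures the size of the window, and $\lambda=1$ would correspond to the range of the sample. All thresholds are values of the increasing function

$$\lambda^*(s)=\Big(1+\frac2s+\frac2\nu\Big)^{-1}.$$

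**Theorem 1** *Assume* **H1** *to* **H3**.

**a)** *If $\lambda<\lambda^*(s_p)$, there is a deterministic sequence $q(n)$ such that $\|\widehat g_{q(n)}-g\|_p\to0$ almost surely for every $g\in W^m$.*

**b)** *If $\lambda>\lambda^*(s_p)$, then for every deterministic sequence $q(n)$ there is a fixed $g\in W^m$ for which $\|\widehat g_{q(n)}-g\|_p$ does not tend to zero in probability.*

**Proof.** See Appendix.

The next result uses the functions

$$g_t(x)=t^{m+1/2}\frac{x+t}{x^2+t^2},\qquad g^*=\sum_{l\ge1}l^{-2}g_{2^{-l}}.$$

Since $|g_t|_m$ does not depend on $t$, we have $g^*\in W^m$.

**Theorem 2** *Assume* **H1** *to* **H3**.

**a)** *If $\lambda<\lambda^*(s_p+1)$, there is a deterministic sequence $q(n)$ with the following property. For $J$ uniform on $\{q(n),\dots,2q(n)-1\}$ and independent of the sample, $\|\widehat g_J-g\|_p\to0$ in probability for every $g\in W^m$.*

**b)** *If $\lambda>\lambda^*(s_p+1)$ and $g=g^*$, there is $c>0$ such that*

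$$P\Big[\min_{q\ge1}\|\widehat g_q-g^*\|_p\ge c\Big]\to1.$$

**Proof.** See Appendix.

A random choice thus has the same effect on the threshold as replacing $m$ by $m+\frac12$. Part b) covers every selection rule, including cross-validation and rules which know $g$.

## 3 The size of the window: two examples

**Example 1: Normal regressors.** Here $k_n^2\sim2\lambda\ln n$, so the critical value of $k_n^2/\ln n$ is $2s/(s+2)$.

**Example 2: Cauchy regressors.** Here $\nu=1$ and $k_n=n^{\lambda+o(1)}$, so the critical value of $\ln k_n/\ln n$ is $s/(3s+2)$.

The table compares these values with those allowed by the conditions tabulated in [10, Section 3].

| Choice of $q$ and norm | Normal: $k_n^2/\ln n$ | Cauchy: $\ln k_n/\ln n$ |
|---|---|---|
| Sufficient condition of [10], $m\ge3$ | $\frac{m-2}{2m-1}$ | $\frac{m-2}{12m-3}$ |
| Deterministic, sup-norm | $\frac{4m-2}{2m+1}$ | $\frac{2m-1}{6m-1}$ |
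| Deterministic, $L^2$; random or oracle, sup-norm | $\frac{2m}{m+1}$ | $\frac m{3m+1}$ |
| Random or oracle, $L^2$ | $\frac{4m+2}{2m+3}$ | $\frac{2m+1}{6m+5}$ |

The weighted bounds of [3, 7], divided by $\alpha$ and combined with Lemma 1 below, already give $L^2$ consistency in probability below $2m/(m+1)$ in the normal case. In the Cauchy case they reach only $m/(3m+2)$. They give no necessary condition, and do not reach the last row.

## 4 Beyond selection: an averaged estimator

Consider the de la Vallée Poussin mean $\bar g_q=q^{-1}\sum_{j=q}^{2q-1}\widehat g_j$, which is also used in [14]. Put $\bar s=(2m+2)/(1-1/\nu)$ if $\nu>1$, and $\bar s=\infty$ if $\nu\le1$.

**Theorem 3** *Assume* **H1** *to* **H3**.

**a)** *If $\lambda<\lambda^*(\bar s)$, there is a deterministic sequence $q(n)$ such that $\|\bar g_{q(n)}-g\|_2\to0$ in probability for every $g\in W^m$, uniformly on $\mathcal G$.*

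**b)** *If $\lambda>\lambda^*(\infty)$, no estimator is $L^2$ consistent uniformly on $\mathcal G$.*

**Proof.** See Appendix.

For $\nu\le1$ the two parts meet. In the Cauchy case the critical window is $n^{1/3}$, whatever $m$.

Since $\bar s>2m+1$, every density in **H1** has windows on which the average is consistent at $g^*$ while the best single fit is not. This contrasts with the loss at the design points, for which averaging nested fits at most halves the risk of the best one (Cui and Yang [9]; see also Peng and Yang [16]).

## 5 Convergence rates

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants depending only on $m$ and $f$. Put $h=k/q$ and $\Lambda_\infty=\Lambda$. In the Student case let $\Lambda_2=\Lambda$ and $L=k$. In the normal case let $\Lambda_2=\Lambda/k$ and $L=k^2$. Let $q_0=\lceil C_0L\rceil$, where $C_0$ is a sufficiently large constant. Finally, define

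$$\mathcal R_p(\widehat g)=\sup_{g\in\mathcal G}\mathbf E\min(1,\|\widehat g-g\|_p^2),\qquad\mathcal V_2=\frac{kq\Lambda_2}n,\qquad\mathcal V_\infty=\frac{q^2\Lambda}n.$$

**Theorem 4** *Assume* **H1**, **H2**, *$k\to\infty$, $q\ge q_0$ and $q^2\Lambda\ln^4n=o(n)$. Let $J$ be uniform on $\{q,\dots,2q-1\}$ and independent of the sample. Then:*

**a)** $\mathcal R_p(\widehat g_q)\asymp\min\{1,\ \Lambda_ph^{s_p}+\mathcal V_p\}$

**b)** $\mathcal R_p(\widehat g_J)\asymp\min\{1,\ (1+h\Lambda_p)h^{s_p}+\mathcal V_p\}$

**Proof.** See Appendix.

In [10, Theorem 3], the squared $L^2$ approximation error is multiplied by $1/\alpha$. Part a) shows that the true worst-case factor is $1/(k\alpha)$ for Student regressors and $1/(k^2\alpha)$ for normal ones.

## 6 Conclusion

For the Legendre estimator, we have found the critical window exponent in both norms, under deterministic, random and oracle choices of $q$. Three questions are left open: the behaviour at the critical exponents, the sharpness of Theorem 3 a) when $\nu>1$, and the thresholds for the trigonometric basis.

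## 7 Appendix

Throughout, $k$ is large and integrals are over $K$. Functions defined on $K$ are extended by zero when evaluated at the $X_i$. Write $x=k\cos\theta_x$ with $0\le\theta_x\le\pi$, and put

$$Q=-\ln f,\quad\varphi=f^{-1/2},\quad\sigma(x)=k^2-x^2,\quad\rho_j=\sqrt\sigma+\frac kj,\quad\Gamma(x)=\frac1{(1+x^2)f(x)}.$$

On $K$ we have $|Q'|\lesssim L/k$ and $1/(f\rho_j)\le j\Lambda$. For $j\ge k$, direct calculation gives

$$\int\frac1{\rho_j^2}\lesssim\frac{\ln j}k,\quad\int\frac1{f\rho_j}\asymp\int_{k/2}^k\frac1{f\rho_j}\asymp k\Lambda_2,\quad\int\frac{k\Gamma}{\rho_j}\lesssim\Lambda_2,\quad\sup_K\frac{k\Gamma}{\rho_j}\lesssim\frac{j\Lambda}k.\tag{2}$$

Let $e_j$ and $\pi_j$ be the orthonormal polynomials of degree $j$ on $K$ for $dx$ and $f\,dx$ respectively, with positive leading coefficients. They have the parity of $j$. Put $\psi_j=\pi_j\sqrt f$. Let $\|\cdot\|_f$ be the norm of $L^2(K,f)$, and $P_j$ the orthogonal projection of that space onto $\mathcal P_j$.

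We use the recurrence $x\pi_j=a_{j+1}\pi_{j+1}+a_j\pi_{j-1}$ and the Christoffel–Darboux formula [18]:

$$H_j(x,y):=\sum_{l<j}\psi_l(x)\psi_l(y)=a_j\frac{\psi_j(x)\psi_{j-1}(y)-\psi_{j-1}(x)\psi_j(y)}{x-y}.\tag{3}$$

For $z\notin K$, let $R_j(z)=\int\pi_j(y)f(y)(z-y)^{-1}dy$. The recurrence gives

$$E_{j,z}(x):=\frac1{z-x}-\sum_{l<j}R_l(z)\pi_l(x)=a_j\frac{R_{j-1}(z)\pi_j(x)-R_j(z)\pi_{j-1}(x)}{z-x}.\tag{4}$$

Comparing residues at $x=z$, and using orthogonality, we obtain

$$a_j(\pi_jR_{j-1}-\pi_{j-1}R_j)(z)=1,\qquad\int\frac{\psi_l\psi_j}{z-y}\,dy=\pi_l(z)R_j(z)\quad(l\le j).\tag{5}$$

The first two lemmas describe the $\psi_j$ uniformly in $k$.

**Lemma 1** *For $j\ge q_0/2$, we have $H_j(x,x)\asymp j/\rho_j(x)$ on $K$.*

**Proof.** The estimate $\sum_{l<j}e_l^2\asymp j/\rho_j$, $j\ge1$, is classical (see [15]). As in [15], we replace the weight by polynomials. We need $S_\pm$ of degree $O(L)$ with $S_\pm^2\asymp f^{\pm1}$ on $K$.

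In the normal case, take the Taylor polynomial of $\exp$ of degree $\lceil3k^2\rceil$, evaluated at $\mp x^2/4$. In the Student case, let $T_N$ be the Chebyshev polynomial, let $\gamma>0$, and let $b>\gamma/2$ be an integer. Then

$$\sum_{N=1,3,9,\dots;\ N\le k}\Big(\frac Nk\Big)^\gamma\Big(\frac{T_N(x/k)}{Nx/k}\Big)^{2b}\asymp(1+|x|)^{-\gamma}\quad\text{on }K.$$

Indeed, the second factor is $\asymp1$ for $|x|\le k/N$, and is always at most $(k/(N|x|))^{2b}$. Multiplication by a power of $1+x^2$ gives the positive exponents.

Now $H_j(x,x)=\max_{v\in\mathcal P_j}v(x)^2f(x)/\|v\|_f^2$. The upper bound follows by applying the Legendre estimate to $vS_+$. The lower bound follows by restricting $v$ to $S_-\mathcal P_{\lfloor j/2\rfloor}$. ■

**Lemma 2** *For $j\ge q_0-1$:*

**a)** *$a_j\asymp k$, and $\psi_j^2+\sigma(\psi_j')^2/j^2\asymp1/\rho_j$ on $K$.*

**b)** $|H_j(x,y)|\lesssim j\,[\rho_j(x)\rho_j(y)]^{-1/2}(1+j|\theta_x-\theta_y|)^{-1}$.

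**c)** *Every $\theta$-interval of length $1/j$ contains a subinterval of length $\gtrsim1/j$ on which $\psi_j^2\gtrsim1/\rho_j$. Moreover $\|\pi_j\|_p^2\asymp k\Lambda_p(k/j)^{s_p-2m}$, and the same holds for the norm on $[k/2,k]$.*

**Proof.** a) We prove this part for $j>q_0/2$. Integrating the derivatives of $x\psi_j^2$ and $\psi_j\psi_{j-1}$ gives

$$2k\psi_j(k)^2=2j+1-\int xQ'\psi_j^2,\qquad2\psi_j(k)\psi_{j-1}(k)=\frac j{a_j}-\int Q'\psi_j\psi_{j-1}.\tag{6}$$

Hence $a_j=\frac k2(1+O(L/j))$.

Next we derive ladder relations, by the method of Chen and Ismail [6] (see [11] for the truncated normal weight). Put $V=\sigma Q'$ and

$$w_{j,l}(x)=\int\frac{V(x)-V(y)}{x-y}\psi_j(y)\psi_l(y)\,dy.$$

Computing coefficients by parts gives

$$\sigma\pi_j'=-ja_{j+1}\pi_{j+1}+(j+1)a_j\pi_{j-1}+P_j(V\pi_j).$$

By parity, $P_j$ may be replaced by $P_{j+1}$ here. Apply this formula to $j$ and $j-1$, using $P_j$ both times. The recurrence and (3) yield

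$$\sigma\psi_j'=A\psi_{j-1}-B\psi_j,\qquad\sigma\psi_{j-1}'=B\psi_{j-1}-\tilde A\psi_j,\tag{7}$$

where

$$A=a_j(2j+1+w_{j,j}),\quad\tilde A=a_j(2j-1+w_{j-1,j-1}),\quad B=jx+\tfrac12V+a_jw_{j,j-1}.$$

Letting $y\to x$ in (3), we get

$$\sigma H_j(x,x)=a_j\big(A\psi_{j-1}^2-2B\psi_j\psi_{j-1}+\tilde A\psi_j^2\big).\tag{8}$$

We claim that

$$A,\tilde A=jk+O(kL),\quad B=jx+O(kL)\ \text{ on }K;\qquad A',\ \tilde A',\ B'-j=O(L)\ \text{ for }|x|\ge k/2.\tag{9}$$

In the normal case this is immediate, since $w_{j,j}=k^2-x^2-\int y^2\psi_j^2$ and $w_{j,j-1}=-a_jx$. In the Student case,

$$w_{j,j}=(\nu+1)\Big[\frac{(k^2+1)\mu_j}{1+x^2}-1\Big],\qquad w_{j,j-1}=-(\nu+1)\frac{(k^2+1)\eta_jx}{1+x^2},$$

with $\mu_j=\int\psi_j^2/(1+y^2)$ and $\eta_j=\int y\psi_j\psi_{j-1}/(1+y^2)$. It suffices to show that $\mu_j$, $\mu_{j-1}$ and $\eta_j$ are $O(1/k)$.

At $z=i$, (5) gives $\eta_j(1/a_j-\eta_j)=\mu_j\mu_{j-1}>0$, so $0<\eta_j<1/a_j$. As the $\mu_l$ are positive and $C_0$ is large, it follows that $A,\tilde A\ge0.9jk$ and $|B|\le0.6jk$ for $|x|\le k/2$. By (8) and Lemma 1, $\psi_j^2+\psi_{j-1}^2\lesssim1/k$ on that interval. The rest of $K$ contributes at most $4/k^2$ to each of $\mu_j,\mu_{j-1}$. This proves (9).

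Let $D=A\tilde A-B^2$. By (9), $D\asymp j^2\sigma$ for $|x|\le k/2$. At $x=\pm k$ the left sides of (7) vanish while $\psi_j\neq0$, so $D(\pm k)=0$. For $|x|\ge k/2$, (9) gives $D'=-2j^2x(1+O(L/j))$. Hence $D\asymp j^2\sigma$ on all of $K$. By (7), identity (8) can be written as

$$H_j(x,x)=\frac{a_j}A\Big(\sigma(\psi_j')^2+\frac D\sigma\psi_j^2\Big),$$

and Lemma 1 proves a).

b) By Cauchy–Schwarz and Lemma 1, it suffices to show that $\sqrt{\rho_j(x)\rho_j(y)}\,|H_j(x,y)|\lesssim1/|\theta_x-\theta_y|$.

If $x,y\ge k/2$, substitute $\psi_{j-1}=(\sigma\psi_j'+B\psi_j)/A$ in (3). Since $(B/A)'=O(1/k)$, part a) bounds the left side by a constant times

$$1+\frac{\sqrt{\sigma(x)}+\sqrt{\sigma(y)}}{|x-y|}=1+\cot\frac{|\theta_x-\theta_y|}2.$$

The case $x,y\le-k/2$ is symmetric. In all other cases $|x-y|\gtrsim k|\theta_x-\theta_y|$, and (3) and a) apply directly.

c) On such an interval $\rho_j$ varies by a factor of at most two. After rescaling, a) says that $v^2+(v')^2\asymp1$ for a function $v$ on a unit interval. If $|v|$ were uniformly small, then $v'$ would keep one sign and stay away from zero, a contradiction. So $|v|\gtrsim1$ at some point, and hence on a subinterval of length $\gtrsim1$.

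The density $f$ also varies by a bounded factor on each such interval. The assertion for $p=2$ therefore follows from (2). For $p=\infty$, part a) gives $\pi_j^2\lesssim j\Lambda$ and $\pi_j(k)^2\asymp j\Lambda$. ■

The next construction is standard in spectral methods [4].

**Lemma 3** *For $q\ge4m$ and $g\in\mathcal G$, there is a function $r$ on $K$ with $g-r\in\mathcal P_q$, $\int r^2/\sigma\lesssim h^{2m}/k^2$ and $\|r\|_p^2\lesssim h^{s_p}$.*

**Proof.** Let $\mathcal I$ denote integration from $-k$. By Rodrigues' formula, $\mathcal I^le_j=(-1)^l\frac{(j-l)!}{(j+l)!}\sigma^le_j^{(l)}$ for $j\ge l$. For fixed $l$, these functions are orthogonal for the weight $\sigma^{-l}$, with squared norms $(j-l)!/(j+l)!$.

Write $g^{(m)}=\sum c_je_j$ and take $r=\mathcal I^m\sum_{j\ge q-m}c_je_j$. Then $\int r^2\sigma^{-m}\lesssim q^{-2m}$ and $\int(r')^2\sigma^{1-m}\lesssim q^{2-2m}$. It remains to use $\sigma\le k^2$ and $\|r\|_\infty^2\le2\|r\|_2\|r'\|_2$. ■

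**Lemma 4** *For $q\ge q_0$ and $g\in\mathcal G$:*

**a)** $\|g-P_qg\|_p^2\lesssim\Lambda_ph^{s_p}$

**b)** $q^{-1}\sum_{j=q}^{2q-1}\|g-P_jg\|_p^2\lesssim(1+h\Lambda_p)h^{s_p}$

**Proof.** Take $r$ from Lemma 3, so that $g-P_jg=r-P_jr$ for $q\le j<2q$. Put

$$\Delta_x(y)=\frac{\varphi(x)-\varphi(y)}{(x-y)\varphi(y)},\qquad F_l(x)=\int\Delta_x\,r\,\psi_l.$$

By (3),

$$P_jr(x)=\int H_j(x,y)r(y)\,dy+Z_j(x),\qquad Z_j=a_j(\psi_jF_{j-1}-\psi_{j-1}F_j).$$

The integral is an orthogonal projection of $r$ in $L^2(dx)$, so its squared $L^2$-norm is $O(h^{2m})$. By Lemma 2 b),

$$\int H_j(x,y)^2\sigma(y)\,dy\lesssim\frac{j^2k^2}{\rho_j(x)}\int_0^\pi\frac{\sin^2\theta\,d\theta}{(1+j|\theta-\theta_x|)^2}\lesssim\frac{k^2(j\sin^2\theta_x+1)}{\rho_j(x)}\lesssim jk.$$

By Cauchy–Schwarz and Lemma 3, its squared sup-norm is therefore $O(h^{2m-1})$. Only $Z_j$ remains, and $Z_j^2\lesssim k^2(F_{j-1}^2+F_j^2)/\rho_q$.

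Let $u(x)=1/(1+|x|)$ in the Student case and $u(x)=1+|x|$ in the normal case. We claim that

$$\int\Delta_x^2+\sup_y\Delta_x^2+u(x)^{-2}\sup_y(\partial_x\Delta_x)^2\lesssim\Gamma(x).\tag{10}$$

For $|x-y|\ge(1+|x|)/2$, use

$$\Delta_x^2\le\frac{1+f(y)/f(x)}{(x-y)^2},\qquad\partial_x\Delta_x=\frac{\varphi'(x)/\varphi(y)-\Delta_x}{x-y},$$

together with $|\varphi'|\lesssim u\varphi$ and $1/(1+|x|)\lesssim\Gamma(x)$. For the other $y$, use Taylor's formula. In the Student case it gives $|\Delta_x|\lesssim u(x)$ and $|\partial_x\Delta_x|\lesssim u(x)^2$. In the normal case both quantities are $O((1+x^2)e^{x^2/5})$. This proves (10).

a) Cauchy–Schwarz gives $F_l^2\lesssim\Gamma\int r^2/\rho_q\lesssim\Gamma h^{2m}/k$ for $l=q-1,q$. Thus $Z_q^2\lesssim h^{2m}k\Gamma/\rho_q$, and (2) applies.

b) Bessel's inequality and (10) give $\sum_lF_l^2\lesssim h^{2m}\Gamma$ and $\sum_l(F_l')^2\lesssim h^{2m}u^2\Gamma$. The first bound and (2) settle the case $p=2$.

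Let $I\subset K$ be an interval with an endpoint $x_0=\pm k$. Since $\sup_IF_l^2\le F_l(x_0)^2+2\int_I|F_lF_l'|$,

$$\sum_l\sup_IF_l^2\lesssim h^{2m}\Big(\Gamma(k)+\int_Iu\Gamma\Big).$$

For $I=\pm[k/2,k]$ this is $O(h^{2m}\Lambda/k)$, and there $k^2/\rho_q\le kq$. For $I=K$ it is $O(h^{2m}\Lambda)$, and we use this on $|x|\le k/2$, where $k^2/\rho_q\lesssim q$. Hence $\sum_j\|Z_j\|_\infty^2\lesssim q\Lambda h^{2m}$. ■

**Lemma 5** *Let $q\ge q_0$.*

**a)** *Some $g\in\mathcal G$ supported in $[-1,1]$ satisfies $\|g-P_qg\|_p^2\gtrsim\Lambda_ph^{s_p}$.*

**b)** *Some $g\in\mathcal G$ satisfies $\|g-P_jg\|_p^2\gtrsim(1+h\Lambda_p)h^{s_p}$ for all $q\le j<2q$.*

**c)** $\|g^*-P_qg^*\|_p^2\gtrsim\Lambda_ph^{s_p+1}/\ln^4q$.

**d)** *In the normal case, $\|g^*-P_jg^*\|_2^2\ge e^{k/5}$ for $k\le j\le q_0$.*

**Proof.** a) By Lemma 2 c), $[0,1]$ contains $\asymp1/h$ disjoint intervals of length $\asymp h$ on which $|\psi_{q-1}|\gtrsim k^{-1/2}$. Place on each a smooth bump of height $ch^m$ with the sign of $\psi_{q-1}$, and extend with the parity of $q-1$. For small $c$ this defines $g\in\mathcal G$, with

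$$b:=\int g\pi_{q-1}f\asymp h^mk^{-1/2},\qquad\int g\pi_qf=0,\qquad\int|g|(|\pi_{q-1}|+|\pi_q|)f\lesssim b.$$

For $x\ge k/2$ we have $g(x)=0$, and $(x-y)^{-1}=x^{-1}(1+O(1/k))$ on the support of $g$. So (3) gives

$$P_qg(x)=\frac{a_qb}x\Big[\pi_q(x)+O(1/k)\big(|\pi_q(x)|+|\pi_{q-1}(x)|\big)\Big],$$

and Lemma 2 c) proves a).

b) We first prove an estimate which will also serve for c) and d). Let $N\ge q_0$, $1\le j\le N$ and $z=it$, where $0<t\le c_0k/N$ and $c_0$ is small. For $|x|\le t$, Cauchy–Schwarz and Lemma 1 give $|\sum_{l<j}R_l(z)\pi_l(x)|^2\lesssim N/(kt)\le c_0/t^2$. Hence

$$|E_{j,z}(x)|\ge1/(2t)\quad\text{for }|x|\le t.\tag{11}$$

By orthogonality, $\|E_{j,z}\|_f^2=\int E_{j,z}f/(\bar z-x)$. Insert (4) and use $\int\pi_lf/|z-x|^2=-\operatorname{Im}R_l(z)/t$. With (11), this gives

$$1\lesssim t\|E_{j,z}\|_f^2\le2a_j|R_j(z)R_{j-1}(z)|.$$

The zeros of $\pi_j$ are real and symmetric, so $\pi_j(it)=i^j|\pi_j(it)|$. By (5), $R_j(it)=i^{-j-1}|R_j(it)|$. Therefore

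$$E_{j,z}(x)=i^{-j}a_j\frac{|R_{j-1}(z)|\pi_j(x)+i|R_j(z)|\pi_{j-1}(x)}{it-x}.\tag{12}$$

With $K'=\{1\le|x|\le k\}$, we conclude that

$$\|E_{j,z}\mathbf 1_{K'}\|_p^2\gtrsim\frac{a_j}{k^2}\min_{l=j-1,j}\|\pi_l\mathbf 1_{K'}\|_p^2.\tag{13}$$

Now $g_t-P_jg_t=-t^{m+1/2}(\operatorname{Re}+\operatorname{Im})E_{j,it}$. If a function $E$ has odd real part and even imaginary part, as here, then $\|\operatorname{Re}E+\operatorname{Im}E\|_p\ge\|E\|_p$. Take $N=2q$, $t=c_0k/N$ and $g=g_t/|g_t|_m$. Part b) follows from (11), (13) and Lemma 2.

c) Fix $x\in K'$. As $t$ ranges over $(0,1]$, the numerator in (12) stays in one quadrant, and the argument of the denominator varies by at most $\pi/4$. All the $E_{j,it}(x)$ thus lie in a sector of angle $3\pi/4$. A positive combination of them has modulus at least $\cos(3\pi/8)$ times that of any one of its terms.

In the series defining $g^*$, keep the largest $t=2^{-l}$ not exceeding $c_0k/N$, and use the parity remark again. We obtain

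$$\|g^*-P_jg^*\|_p^2\gtrsim\frac{(k/N)^{2m+1}}{\ln^4N}\,\frac{a_j}{k^2}\min_{l=j-1,j}\|\pi_l\mathbf 1_{K'}\|_p^2.\tag{14}$$

The choice $N=j=q$ proves c).

d) In the normal case, (6) gives $j/a_j\le2j/k+a_j$ for every $j\ge1$. So $a_j^2\ge\min(k^2/16,j/2)\ge k/2$ when $j\ge k$. For $l=j-1,j$, the recurrence gives $\int x^2\psi_l^2\ge a_j^2$. By Jensen's inequality, $\|\pi_l\|_2^2\ge\int e^{x^2/2}\psi_l^2\ge e^{k/4}$. The interval $[-1,1]$ contributes at most $1/f(1)$ to $\|\pi_l\|_2^2$. Now apply (14) with $N=q_0$. ■

We pass to the sample by the inequality of Pinelis and Sakhanenko [17]. If $\xi_i$ are independent centred vectors in a Hilbert space, with $\mathbf E|\xi_i|^l\le\frac12l!\,vM^{l-2}$ for all $l\ge2$, then

$$P\Big[\Big|\frac1n\sum\xi_i\Big|\ge t\Big]\le2\exp\Big[-\frac{nt^2}{2(v+Mt)}\Big].$$

For a bounded vector-valued function $\Phi$, put $\mathbb D\Phi=\mathbf E\Phi(X_1)-n^{-1}\sum\Phi(X_i)$. It follows that, with probability at least $1-n^{-6}$,

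$$|\mathbb D\Phi|+\Big|\frac1n\sum U_i\Phi(X_i)\Big|\lesssim\Big(\mathbf E|\Phi|^2\,\frac{\ln n}n\Big)^{1/2}+\sup|\Phi|\,\frac{\ln n}n.\tag{15}$$

For a large constant $C$, define

$$\bar q=\max(q,q_0),\quad\delta_q=\frac{\bar q^2\Lambda}n,\quad\tau_q=C(\sqrt{\delta_q}+\delta_q)\ln^2n,\quad N_q=\sum_{j<q}\pi_j\cdot\frac1n\sum_iU_i\pi_j(X_i).$$

The next lemma does not require $\tau_q$ to be small. It therefore gives lower bounds even when the empirical Gram matrix is far from its expectation.

**Lemma 6** *Assume* **H1**, **H2**, *$g\in W^m$ and $q_0\le n$. With probability at least $1-n^{-2}$, for all $q_0\le q\le n$, every minimizer in (1) satisfies*

$$\|\widehat g_q-P_qg-N_q\|_p\le\tau_q\big(\|\widehat g_q-g\|_p+|g|_mh^{s_p/2}\big),\qquad\|N_q\|_p\le\tau_q.\tag{16}$$

*For $p=2$ this also holds for $k\le q\le q_0$.*

**Proof.** Put $Tv=\sum_{j<q}\pi_j\mathbb D(\pi_jv)$. The normal equations give

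$$\widehat g_q-P_qg-N_q=T(\widehat g_q-g).$$

By Lemma 3, $\widehat g_q-g=v-r$ with $v\in\mathcal P_q$. It thus suffices to bound $T$ on $\mathcal P_q$ and on the fixed function $r$. In the bound for $Tr$ we may assume $|g|_m\le1$, by homogeneity.

Let $p=2$. Let $\Phi$ be the array of products of $\pi_0,\dots,\pi_{q-1}$ with $e_0,\dots,e_{q-1},r/h^m$. Lemmas 1 and 3 give $|\Phi|^2\lesssim\bar q^2/(f\rho_{\bar q}^2)$. By (2) and (15), $\alpha^{-1/2}|\mathbb D\Phi|\lesssim(\sqrt{\delta_q}+\delta_q)\ln n$. The first inequality in (16) follows, because

$$\|T(v-r)\|_2\le\alpha^{-1/2}|\mathbb D\Phi|\,(\|v\|_2+h^m).$$

The second follows in the same way with $\Phi=(\pi_j)_{j<q}$, for which $\mathbf E|\Phi|^2=q$ and $\sup|\Phi|^2\lesssim\bar q^2\Lambda$.

Let $p=\infty$. By Bernstein's inequality for derivatives, the sup-norm of an element of $\mathcal P_q$ is at most twice its maximum modulus on the grid $x_l=k\cos(l\pi/(4q))$, $0\le l\le4q$. Fix a grid point $x$, and put

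$$G(y)=\sum_{j<q}\pi_j(x)\pi_j(y),\qquad\beta(y)=1+q|\theta_x-\theta_y|.$$

Suppose that $|\Psi|^2\lesssim\beta\ln q$. Lemma 2 b) gives $\mathbf E|G\Psi|^2\lesssim q^2\Lambda\ln^2q$ and $\sup|G\Psi|^2\lesssim q^4\Lambda^2\ln q$. For $\Phi=G\Psi$, the right side of (15) is then $O((\sqrt{\delta_q}+\delta_q)\ln^{3/2}n)$. The choices $\Psi=1$ and $\Psi=r/h^{m-1/2}$ bound $N_q(x)$ and $Tr(x)$.

For $v\in\mathcal P_q$, use trigonometric interpolation at $2q-1$ equidistant nodes $t_l$:

$$v(y)=\sum_lv(k\cos t_l)\phi_l(y),\qquad|\phi_l(y)|\lesssim(1+q|\theta_y-t_l|)^{-1},$$

with distances taken modulo $2\pi$. Put $\beta_l=1+q|\theta_x-t_l|$ and $\Psi=(\sqrt{\beta_l}\,\phi_l)_l$. Then $|\Psi|^2\lesssim\beta+\ln q$ and $\sum1/\beta_l\lesssim\ln q$. By Cauchy–Schwarz, $|Tv(x)|\lesssim\|v\|_\infty\sqrt{\ln q}\,|\mathbb D(G\Psi)|$.

We have used (15) $O(n^2)$ times, so a union bound ends the proof. ■

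When $\tau_q\le1/2$, (16) shows that the set of minimizers is bounded. The minimizer is then unique, and

$$\|\widehat g_q-g\|_p\le2\|g-P_qg\|_p+2\tau_q(1+|g|_m).\tag{17}$$

Whatever the size of $\tau_q$, (16) gives

$$\|\widehat g_q-g\|_p\ge\frac{\|g-P_qg\|_p}{1+\tau_q}-1-|g|_m.\tag{18}$$

**Proof of Theorems 1 and 2.** Under **H3**, $k=n^{\lambda/\nu+o(1)}$ and $\Lambda_p=n^{\lambda+o(1)}$. Let $s=s_p$ for Theorem 1 and $s=s_p+1$ for Theorem 2.

a) Since $\lambda<\lambda^*(s)$, we can choose

$$q=\lceil kn^\omega\rceil,\qquad\frac\lambda s<\omega<\frac12\Big(1-\lambda-\frac{2\lambda}\nu\Big).\tag{19}$$

Then $q\ge q_0$ eventually, and $h$, $\Lambda_ph^s$ and $\tau_{2q}$ tend to zero. Theorem 1 a) follows from (17), Lemma 4 a) and the Borel–Cantelli lemma. Theorem 2 a) follows from (17), Lemma 4 b) and Markov's inequality.

b) Put $\kappa=\lambda/\lambda^*(s)-1>0$, $\varepsilon=\min(1,\kappa/6)$ and $q_1=(n^{1+\varepsilon}/\Lambda)^{1/2}$. Only $q\le n$ need be considered, and the four ranges below cover all such $q$.

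*Range 1: $q\le(C_0+1)k$.* We show that the distance from $g^*$ to these polynomials stays away from zero. Otherwise, along a subsequence, there are polynomials $v_k$ of degree $O(k)$ with $\|v_k-g^*\|_p\to0$.

Since $g^*\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$, the $v_k$ are uniformly bounded on $[-k/2,k/2]$. For $p=2$ this uses the Legendre estimate quoted in Lemma 1. Bernstein's bound on the growth of polynomials then gives $|v_k(z)|\le Ce^{C|z|}$ on $\mathbb C$. A subsequence converges to an entire function equal to $g^*$ on $\mathbb R$. This is impossible, because $g^*$ extends meromorphically to $\mathbb C\setminus\{0\}$ with a pole at $i/2$.

*Range 2: $k\le q\le q_0$, in the normal case.* Here $\tau_q\to0$, because $\lambda<1$. By Lemma 5 d), (18) and $\|\cdot\|_2^2\le2k\|\cdot\|_\infty^2$, both errors at $g^*$ tend to infinity in probability, simultaneously over this range.

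*Range 3: $q_0\le q\le q_1$.* Here

$$\tau_q\le n^{\varepsilon+o(1)},\qquad\Lambda_ph^s\ge n^{s(\kappa-\varepsilon)/2+o(1)}\ge n^{5\varepsilon/2+o(1)}.\tag{20}$$

If $s=s_p+1$, Lemma 5 c) and (18) show that the error at $g^*$ tends to infinity in probability, simultaneously over this range.

*Range 4: $q\ge q_1$.* We use a Runge-type instability (compare [1]). Let $\gamma=n^{-1-\varepsilon/2}/\alpha$. Since $\gamma/k=\Lambda n^{-1-\varepsilon/2}$ decays like a power of $n$, eventually $f\le2\alpha$ on $[k-\gamma,k]$. This interval therefore contains no $X_i$, with probability at least $1-2n^{-\varepsilon/2}$. We work on that event.

Let $M(v)$ denote the mean of $v$ on $[k-\gamma/2,k]$. The Chebyshev polynomial $v$ of degree $q-1$ for $[-k,k-\gamma]$ is bounded by one at the observations in $K$. Since $q^2\gamma/k\ge n^{\varepsilon/2}$, it satisfies $M(v)\ge\frac12\exp(cn^{\varepsilon/4})$.

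Write $M(\widehat g_q)=\sum b_iY_i$, where the $b_i$ depend only on the design. Least squares reproduces $v$, so $\sum b_iv(X_i)=M(v)$ and $\sum b_i^2\ge M(v)^2/n$. Given the design, $M(\widehat g_q-g)$ is thus normal with variance at least $M(v)^2/n$. By a union bound, with probability tending to one, $|M(\widehat g_q-g)|\ge n^2$ for all admissible $q\ge q_1$. As $\gamma\ge n^{-3/2}$, both errors tend to infinity, for any $g$.

This proves Theorem 2 b). For Theorem 1 b), if $q(n)$ lies outside Range 3 infinitely often, take $g=g^*$.

Otherwise, consider the Banach space of elements of $W^m$ supported in $[-1,1]$. By Lemma 5 a) and (20), the continuous seminorms $g\mapsto n^{-1.1\varepsilon}\|g-P_{q(n)}g\|_p$ are not uniformly bounded on its unit ball. By the Banach–Steinhaus theorem, they are unbounded at some fixed $g$. By (18), the error at this $g$ tends to infinity in probability along a subsequence. ■

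**Proof of Theorem 3.** a) Choose $q$ by (19) with $s=\bar s$. Put $\|v\|_n^2=n^{-1}\sum v(X_i)^2$. Let $W$ be the average of the projections onto $\mathcal P_q,\dots,\mathcal P_{2q-1}$ for this empirical norm. With $r$ from Lemma 3,

$$\bar g_q-g=-r+Wr+WU.$$

We have $\|r\|_2\to0$, and (17) with $g=0$ gives $\|WU\|_2\to0$ in probability. It remains to bound $Wr$, and we may assume $g\in\mathcal G$.

Apply (15) to the matrix $\Phi=(e_je_l/f)_{j,l<2q}$. Its expectation is the identity, $\mathbf E|\Phi|^2\lesssim q^2\Lambda\ln q$, and $\sup|\Phi|\lesssim q^2\Lambda$. So, with probability tending to one, $\|v\|_2\le2\|\varphi v\|_n$ on $\mathcal P_{2q}$. Then

$$\|Wr\|_2\le2\|\varphi r\|_n+2\|[\varphi,W]\|\,\|r\|_n,\tag{21}$$

where the bracket is the commutator with multiplication by $\varphi$, and its norm is the operator norm for $\|\cdot\|_n$. Also $\mathbf E\|r\|_n^2\lesssim\mathbf E\|\varphi r\|_n^2=\|r\|_2^2\lesssim h^{2m}$.

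In the basis of empirical orthonormal polynomials, multiplication by $x$ is tridiagonal with norm at most $k$. The operator $W$ is diagonal, and its consecutive entries differ by at most $1/q$. Hence $\|[x,W]\|\le2h$, and so $\|[e^{i\xi x},W]\|\le2h|\xi|$. For smooth compactly supported $\chi$, the usual Fourier inversion argument gives

$$\|[\chi,W]\|\lesssim h\|\widehat{\chi'}\|_{L^1(\mathbb R)}\lesssim h\big(\|\chi'\|_{L^2(\mathbb R)}\|\chi''\|_{L^2(\mathbb R)}\big)^{1/2}.$$

In the Student case, split $\varphi$ on $K$ into $O(\ln k)$ smooth dyadic pieces. The piece at $1+|x|\asymp2^l$ contributes $O(h2^{l(\nu-1)/2})$. In the normal case, cut $\varphi$ off smoothly between $|x|=k$ and $|x|=k+1$, which gives $hn^{\lambda/2+o(1)}$. In both cases,

$$\|[\varphi,W]\|^2\le h^2n^{\lambda(1-1/\nu)_++o(1)}.$$

By (19), $(2m+2)\omega>\lambda(1-1/\nu)_+$. Hence the right side of (21) tends to zero in probability, uniformly on $\mathcal G$.

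b) Only the Student case can occur. Place translates $\chi_l$ of a smooth bump on $\asymp k$ disjoint unit intervals in $[k/2,k]$. For small $c$, all the functions $ck^{-1/2}\sum_l\pm\chi_l$ belong to $\mathcal G$. The Kullback divergence between two sample laws which differ in one sign is $O(n\alpha/k)=n^{1-\lambda-2\lambda/\nu+o(1)}$, which tends to zero.

Estimate each sign by that of $\int\widehat g\chi_l$. By Assouad's lemma [19], for some choice of signs the expected number of mistakes is $\gtrsim k$. Each mistake adds $\gtrsim1/k$ to the squared error. Hence $\mathcal R_2(\widehat g)\gtrsim1$ for every estimator $\widehat g$. ■

**Proof of Theorem 4.** Here $\tau_{2q}\to0$. By (16), outside an event of probability $n^{-2}=o(\mathcal V_p)$,

$$\|\widehat g_j-g\|_p=(1+o(1))\|N_j-(g-P_jg)\|_p+o(h^{s_p/2}),\tag{22}$$

uniformly in $q\le j<2q$ and $g\in\mathcal G$.

The variance of $N_j(x)$ is $v(x)=H_j(x,x)/(nf(x))\asymp q/(nf(x)\rho_q(x))$. Expanding the fourth moment and using Cauchy–Schwarz on the kernel, we get

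$$\mathbf EN_j(x)^4\le3v(x)^2(1+\sup v)\lesssim v(x)^2.$$

By (2), $\int v\asymp\mathcal V_2$. Also $v(k)\asymp\mathcal V_\infty$, and $v(x_l)\lesssim\mathcal V_\infty/(1+\min(l,4j-l))$ on the grid of Lemma 6 for $\mathcal P_j$. We use Minkowski's inequality for $p=2$, and sum the fourth moments over the grid for $p=\infty$. This gives

$$\mathbf E\|N_j\|_p^2\asymp\mathcal V_p,\qquad\mathbf E\|N_j\|_p^4\lesssim\mathcal V_p^2.$$

The upper bounds now follow from (22) and Lemma 4.

By the Paley–Zygmund inequality, $\|N_j\|_p^2\gtrsim\mathcal V_p$ with probability bounded away from zero. Moreover $N_j$ is symmetric, and $\max_\pm\|b\pm N_j\|_p\ge\max(\|b\|_p,\|N_j\|_p)$ for any function $b$. So, with probability bounded away from zero,

$$\|N_j-(g-P_jg)\|_p^2\gtrsim\|g-P_jg\|_p^2+\mathcal V_p.$$

The lower bounds follow from (22), with $g$ taken from Lemma 5 a) and b) respectively. ■
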